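# Differential Privacy under $\ell_p$ Attacks: Phase Transitions in Learning Robust Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi et al. (2021) showed that a large-margin halfspace can be learned from a dimension-free sample either privately or robustly to Euclidean test-time attacks, while asking for both brings the dimension back. The cost of this combination in other norms has remained open. We determine it for every $\ell_p$ norm, $1\le p\le\infty$, under both pure and approximate differential privacy (DP). Our bounds match up to logarithmic factors in the dimension, the margin, the attack radius, the error and the privacy parameter, and the lower bounds hold for arbitrary classifiers.

The Euclidean case turns out to be a poor guide. Under approximate DP the rate changes form twice, at $p=2$ and at $p=4/3$. At a fixed margin and radius, every $1<p<\infty$ costs about $\sqrt d$ examples, while $p=1$ costs $d$ and $p=\infty$ costs only logarithms. For $1<p<2$ we also find the optimal rate for learners that must output a halfspace, at all but very small radii. It is polynomially worse in the margin, so an optimal private learner has to be nonlinear even on linearly separable data.

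## 1 Introduction

A classifier trained on sensitive data is often expected to protect its training examples and also to withstand small perturbations of its test inputs. For data separated by a margin, each requirement alone is cheap. Classical margin bounds give robustness from a sample whose size is essentially independent of the dimension $d$. In the Euclidean case the same holds for privacy (Nguyen et al., 2020).

The two requirements interact, however. Ghazi et al. (2021) considered Euclidean margin $\gamma$ and Euclidean attacks of radius $0.9\gamma$. For large $d$ and constant error and privacy parameters, they proved that pure DP needs $\Theta(d)$ examples. Under approximate DP they obtained $\widetilde\Theta(\sqrt d/\gamma)$, with a lower bound that applies to halfspace outputs.

Much less is known in other norms. Private convex optimization in non-Euclidean geometry (Bassily et al., 2021; Asi et al., 2021) gives a privacy cost of order $d^{\max\{1/2,1/p\}}/\gamma$ for $1<p<\infty$. This bound does not improve when the attack is weaker, and we know of no matching lower bound for classification.

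This paper addresses two questions.

1. *How many examples does private learning need under an $\ell_p$ attack of a given radius?*
2. *When the data are linearly separable, can the optimal learner output a linear classifier?*

### 1.1 Contributions of this paper

Table 1 answers the first question. The answer to the second is no when $1<p<2$.

| Norm | Cost without attack, $k$ | Added cost under pure DP, $m$ | Added cost under approximate DP, $\widehat m$ |
|---|---|---|---|
| $1<p\le 4/3$ | $\gamma^{-q}$ | $d\,(r/\gamma)^2$ | $r\sqrt d\,\gamma^{-q/2}$ |
| $4/3\le p\le 2$ | $\gamma^{-q}$ | $d\,(r/\gamma)^2$ | $r\sqrt d\,\gamma^{-2}$ |
| $2\le p<\infty$ | $\gamma^{-2}$ | $d\,(r/\gamma)^p$ | $\sqrt d\,(r/\gamma)^{p/2}\,\gamma^{-1}$ |
| $p=\infty$ | $\gamma^{-2}$ | $0$ | $0$ |

**Table 1.** Here $\gamma$ is the margin, $r\le0.9\gamma$ is the attack radius, and $1/p+1/q=1$. Up to logarithms, the sample complexity for robust error $\alpha$ and privacy parameter $\varepsilon$ is $\min\{d,\ k+\text{added cost}\}/(\alpha\varepsilon)$. For $p=1$ it is $d/(\alpha\varepsilon)$.

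In more detail:

- For $1<p<2$, we reduce the dimension dependence from $d^{1/p}$ to $\sqrt d$. The learner splits each coordinate into bands of magnitude and uses a different noise level in each band.
- For $p>2$, we give a boosting algorithm that samples clipped coordinates from a capped distribution. Its added cost scales as $r^{p/2}$.
- We prove matching lower bounds by turning any robust classifier into a Lipschitz function that traces its training data.
- For $1<p<2$ and large $d$, we show that insisting on a halfspace output costs a further factor $\gamma^{-\min\{1,\,q/2-1\}}$, up to logarithms.

## 2 Preliminaries and Problem Setup

**Symbols and notations.** Fix $p\in[1,\infty]$ with conjugate exponent $q$, and let $B_p$ be the unit $\ell_p$ ball of $\mathbb R^d$, $d\ge2$. We write $\mathrm{clip}(u,a)$ for the projection of $u$ onto $[-a,a]$. Scalar functions act on vectors coordinatewise. Throughout,
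$$0<\gamma,\alpha\le 0.01,\qquad 0\le r\le0.9\gamma,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le\min\{\alpha/100,\ \varepsilon/\sqrt d\}.$$
The constants $c_p,C_p$ depend only on $p$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide such constants and powers of $\log\frac{d}{\alpha\varepsilon\gamma\delta}$, with $\delta$ omitted under pure DP. We make the usual measurability assumptions.

**Differentially private learning.** An algorithm $\mathcal A$ on $(B_p\times\{\pm1\})^n$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$
for every event $E$ and all $S,S'$ that differ in one example. Pure DP is the case $\delta=0$. We use two standard facts.

- **(F1)** Releasing $T$ adaptively chosen vectors of $\ell_2$-sensitivity $\Delta$, each with noise $\mathcal N(0,\sigma^2I)$, is $(\varepsilon,\delta)$-DP if $\sigma\ge3\Delta\sqrt{T\log(1/\delta)}/\varepsilon$ (Bun and Steinke, 2016).
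- **(F2)** For a loss in $[0,1]$ and an i.i.d. sample, the expected population loss of an $(\varepsilon,\delta)$-DP algorithm is at most $e^\varepsilon$ times its expected empirical loss, plus $\delta$. This follows by exchanging one training example with a fresh one.

**Robust error.** A distribution or sample on $B_p\times\{\pm1\}$ has *margin* $\gamma$ if some $w$ with $\|w\|_q\le1$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. For $f:\mathbb R^d\to\{\pm1\}$, let
$$\mathrm{Err}_r(f)=\Pr_{(x,y)}\big[\,f(x')\ne y\text{ for some }x'\text{ with }\|x'-x\|_p\le r\,\big].$$

**Definition (Sample complexity).** A *learner* takes $n$ i.i.d. examples from any distribution with margin $\gamma$ and, with probability at least $0.9$, outputs $f$ with $\mathrm{Err}_r(f)\le\alpha$. It is *proper* if $f$ is always a halfspace. We write $n_{\varepsilon,\delta}$ for the least $n$ that admits an $(\varepsilon,\delta)$-DP learner, and $n^{\rm prop}_{\varepsilon,\delta}$ for the least $n$ that admits a proper one.

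**Complexity parameters.** The entries of Table 1 are
$$k=\gamma^{-\max\{2,q\}},\qquad m=d\,(r/\gamma)^{\max\{2,p\}},\qquad \widehat m=\sqrt m\;\gamma^{-\max\{1,\,q/2-1\}}.$$
We read $k=\widehat m=\infty$ for $p=1$, and $m=\widehat m=0$ for $p=\infty$. Up to logarithms, $\min\{d,k\}$ is the fat-shattering dimension of the class, which governs non-private learning (see Mendelson and Schechtman, 2004).

## 3 Bounds on the sample complexity of private robust learning

Section 3.1 treats arbitrary classifiers and Section 3.2 treats halfspaces. The proofs are in Appendix A. The upper bounds use the algorithms of Section 4.

### 3.1 Arbitrary classifiers

**Theorem 1 (pure DP).** For every $p\in[1,\infty]$,
$$n_{\varepsilon,0}=\widetilde\Theta\left(\frac{\min\{d,\ k+m\}}{\alpha\varepsilon}\right).$$

**Theorem 2 (approximate DP).** For every $p\in[1,\infty]$ and every $\delta>0$ in the range of Section 2,
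$$n_{\varepsilon,\delta}=\widetilde\Theta\left(\frac{\min\{d,\ k+\widehat m\}}{\alpha\varepsilon}\right).$$

**Remark.** At a fixed margin and for $1<p<\infty$, robustness is free up to a radius of about $d^{-1/\max\{2,p\}}$. The transition at $p=4/3$ has the following source. A hard distribution spread over $J$ disjoint blocks of coordinates requires about $r\sqrt d\,J^{1/2-2/q}/(\alpha\varepsilon\gamma^2)$ examples when $p\le2$. Many blocks are therefore harder than one exactly when $q>4$.

**Remark.** At $p=2$ and $r=0.9\gamma$ the rates agree with the upper bounds of Ghazi et al. (2021). At $p=\infty$, logarithmic dependence on $d$ is familiar from private learning over the $\ell_1$ ball (Talwar et al., 2015; Bun and Fang, 2026). The main content of the theorems is the two ranges $1<p<2$ and $2<p<\infty$.

**Lower bound technique.** Antipodal examples and block embeddings were used in the Euclidean case by Ghazi et al. (2021). The last step of our argument is a score attack (Cai et al., 2023), which is a form of fingerprinting (Bun et al., 2014). Such attacks normally correlate the data with an estimate of a hidden parameter. An arbitrary classifier with a small robust radius need not supply an estimate. We use instead the gradient of the distance to the set of parameters on which the classifier succeeds.

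### 3.2 Halfspace outputs

**Theorem 3 (proper learners).** Let $1<p\le2$, $\delta>0$ and $r\ge d^{-1/q}$. Then
$$n^{\rm prop}_{\varepsilon,\delta}=\widetilde\Theta\left(\frac{r\sqrt d}{\alpha\varepsilon\,\gamma^{1+q/2}}\right).$$

**Remark.** Take $p=4/3$, $r=0.9\gamma$ and $d$ large, and omit the factor $1/(\alpha\varepsilon)$. Generic convex optimization has privacy cost $d^{3/4}/\gamma$. The best proper learner needs $\sqrt d/\gamma^2$ examples, and the best learner needs $\sqrt d/\gamma$. The gap between the last two disappears at $p=2$.

## 4 Solutions attaining the bounds

The proofs for this section are in Appendix B. All our pure DP learners come from the exponential mechanism (McSherry and Talwar, 2007) with a data-independent prior, in the manner of Beimel et al. (2013).

**Lemma 4.** Let $\Pi$ be a distribution over classifiers. Suppose that for every sample with margin $\gamma$ there is a distribution $Q$ with $\mathrm{KL}(Q\|\Pi)\le M$, under which the empirical robust error is at most $\alpha/200$ with probability at least $1/2$. Then $n_{\varepsilon,0}=O((M+1)/(\alpha\varepsilon))$.

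### 4.1 The case $1<p\le2$: bands of magnitude

A point of $B_p$ may have a few large coordinates or many small ones. Large coordinates force large privacy noise. Small ones let the attacker exploit the noise in many coordinates at once. We separate the two effects by giving each magnitude its own weights. A similar decomposition was used for statistical query mean estimation by Feldman et al. (2017).

Let $a_\ell=2^\ell d^{-1/p}$ for $\ell=0,\dots,L$, where $L$ is the least integer with $a_L\ge2$. Define
$$\psi_0(u)=\mathrm{clip}(u,a_0),\qquad\psi_\ell(u)=\mathrm{clip}(u,a_\ell)-\mathrm{clip}(u,a_{\ell-1})\quad(\ell\ge1).$$
With $\kappa=\gamma/200$, set
$$t_\ell=a_\ell^{-p},\qquad R_\ell=\min\{d/t_\ell,\ \kappa^{-q}\},\qquad b_\ell=(R_\ell t_\ell)^{1/2-1/q},\qquad F_\ell=R_\ell^{1/2-1/q}.$$
Then $R_\ell\ge1$ and $F_\ell\le F:=\kappa^{1-q/2}$. The feature map is $\Phi(x)=(b_\ell\psi_\ell(x))_{\ell=0}^L\in\mathbb R^{d(L+1)}$.

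We will show that an attack moves $\Phi(x)$ by an element of the symmetric convex set
$$U=\Big\{(b_\ell\Delta_\ell)_{\ell}:\ \big\|\textstyle\sum_\ell|\Delta_\ell|\big\|_p\le r,\ \ \|\Delta_\ell\|_\infty\le2a_\ell,\ \ \|\Delta_\ell\|_1\le6r\,t_\ell^{1/q}\ \text{ for all }\ell\Big\}.$$
Put $h_U(v)=\max_{u\in U}\langle v,u\rangle$, and define the convex loss
$$\mathrm{loss}(v;x,y)=\left(1-\frac{y\langle v,\Phi(x)\rangle-h_U(v)}{0.04\gamma}\right)_+.$$

**Procedure 1.** Start from $v^{1}=0$. For $t=1,\dots,T$, let $g^t$ be the average over the sample of the subgradients of the loss at $v^t$, and set
$$v^{t+1}=v^t-\eta(g^t+\zeta^t),\qquad \zeta^t_\ell\sim\mathcal N(0,\sigma^2F_\ell^2I_d)\ \text{ independently}.$$
Output $\mathrm{sign}\langle\bar v,\Phi(\cdot)\rangle$, where $\bar v=\frac1T\sum_{t\le T}v^t$.

**Proposition 5.** Let $1<p\le2$.

1. The hypothesis of Lemma 4 holds with $M=\widetilde O(k+m)$.
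2. For $\delta>0$ and suitable $T,\eta,\sigma$, Procedure 1 is an $(\varepsilon,\delta)$-DP learner with $n=\widetilde O((k+\widehat m)/(\alpha\varepsilon))$.
3. The upper bound of Theorem 3 holds.

**Remark.** A fixed test point sees only a one-dimensional projection of the noise, whereas an attacker sees its dual norm. This contrast was worked out by Wang et al. (2024) for one step of noisy gradient descent under $\ell_\infty$ attacks. See also Song et al. (2021) for dimension-free noisy gradient descent without attacks. To use the contrast over many steps, we compare the iterates with a target that receives the same noise as they do.

### 4.2 The case $2<p\le\infty$: capped sampling of clipped coordinates

Give $\Omega=[d]\times\{\pm1\}\times(0,1]$ the product of counting and Lebesgue measure, which has total mass $2d$. For $\omega=(j,\sigma,s)\in\Omega$, let
$$\phi_\omega(x)=\frac\sigma q\,\mathrm{clip}\big(s^{-1/p}x_j,\ B\big),\qquad B=100/\gamma.$$
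Set $V=1+4\log B$, $\alpha'=\alpha/10^4$, and
$$\eta=\frac{\gamma}{200V},\qquad\lambda=\frac{100\log(2ed)}{\alpha'\gamma},\qquad T=\left\lceil C_pm+\frac{100\log(1/\alpha')}{\gamma\eta}\right\rceil=\widetilde O(k+m).$$

**Procedure 2.** Start from $z_{i,0}=\log(1/\alpha')$ for $i\in[n]$. For $t=1,\dots,T$:

1. Set $u_{i,t}=1/(1+e^{z_{i,t-1}})$ and $g_t(\omega)=\frac1n\sum_iu_{i,t}\,y_i\phi_\omega(x_i)$.
2. Draw $\omega_t$ from the density $\pi_t(\omega)=1/(1+e^{\tau_t-\lambda g_t(\omega)})$, where $\tau_t$ is the unique number for which $\int\pi_t=1$.
3. Set $z_{i,t}=z_{i,t-1}+\eta\,(y_i\phi_{\omega_t}(x_i)-0.96\gamma)$.

Output the sign of $\bar\phi=\frac1T\sum_t\phi_{\omega_t}$.

**Proposition 6.** Let $2<p\le\infty$. The hypothesis of Lemma 4 holds with $M=\widetilde O(k+m)$. For $\delta>0$, Procedure 2 is an $(\varepsilon,\delta)$-DP learner with $n=\widetilde O((k+\widehat m)/(\alpha\varepsilon))$.

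**Remark.** Boosting with bounded example weights is a known route to privacy (Bun et al., 2020). Here we also cap the distribution over *features*, through $\pi_t\le1$. This cap controls both the Lipschitz constant of the output and the variance of the privacy loss.

## 5 Discussion and future work

Our bounds are tight only up to logarithms and constants that depend on $p$. In particular, they do not describe the regime in which $p$ grows with $d$. The pure DP learners are information-theoretic, and we do not know whether their rates can be reached in polynomial time.

Three cases remain open. The first is the proper sample complexity for $2<p<\infty$, and for $p<2$ at radii below $d^{-1/q}$. The second is the limit $r\to\gamma$. The third is the setting in which the data and the attack are measured in different norms.

# Appendix

## A Proofs of Section 3

Fix an $(\varepsilon,\delta)$-DP learner that uses $n$ examples, and denote its output by $f$. Every lower bound we claim is at most $d/(\alpha\varepsilon)$, so we may assume $n\le d/(\alpha\varepsilon)$.

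Let $a=100\alpha$. Each hard distribution puts mass $1-a$ on the *dummy* example $(e_d,+1)$. Its remaining mass lies on the first $d-1$ coordinates.

### A.1 The cost without an attack

We first show that
$$n\ge c_p\min\{d,k\}/(\alpha\varepsilon).\tag{1}$$
The argument is the usual one based on shattering; compare Theorem 4 of Ghazi et al. (2021).

Let $K$ be the largest power of two not exceeding $\min\{d-1,(2\gamma)^{-\max\{2,q\}}\}$. There are points $x_1,\dots,x_K\in B_p$ on which every labeling $y$ has margin $2\gamma$:

- For $p\le2$, take $x_i=e_i$ and $w=K^{-1/q}\sum_iy_ie_i$.
- For $p>2$, let $H_i$ be the rows of a $K\times K$ Hadamard matrix. Take $x_i=K^{-1/p}H_i$ and $w=K^{-1/2-1/q}\sum_iy_iH_i$. Then $\|w\|_q\le K^{1/q-1/2}\|w\|_2=1$ and $y_i\langle w,x_i\rangle=K^{-1/2}$.

Give each $(x_i,y_i)$ mass $a/K$. The vector $(w+e_d)/2$ shows that this distribution has margin $\gamma$. Hence the expected fraction of indices with $f(x_i)\ne y_i$ is at most $0.1+0.01$.

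Flipping one label changes $na/K$ examples in expectation. Each changed example moves the law of $f$ by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Under uniformly random labels, the expected fraction of errors is therefore at least $(1-3\varepsilon na/K)/2$. Comparing the two bounds gives (1).

### A.2 A family of hard distributions

Let $1<p<\infty$. Choose an integer $J\ge1$ such that $\beta:=40\gamma J^{1/q}\le1$, and form $J$ disjoint blocks of $D=\lfloor(d-1)/J\rfloor$ coordinates. In A.2–A.4 we assume
$$\beta^2D\ge800\log\frac{100d}{\alpha\varepsilon}.\tag{2}$$
For $\vartheta,Z\in\mathbb R^D$, let
$$X(\vartheta,Z)=D^{-1/p}\,\mathrm{clip}(\beta\tanh\vartheta+Z,\ 1).$$
This vector has $\ell_p$ norm at most one.

Draw $\theta=(\theta_1,\dots,\theta_J)$ with independent blocks $\theta_b\sim\mathcal N(0,I_D)$. A non-dummy example of the distribution $P_\theta$ is generated from a uniform block $b$, a uniform sign $y$ and $Z\sim\mathcal N(0,I_D)$. Its feature vector is $yX(\theta_b,Z)$ in block $b$ and zero elsewhere.

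**The learner succeeds on $P_\theta$.** Let $w=\frac12\big((JD)^{-1/q}\,\mathrm{sign}\,\theta+e_d\big)$, so that $\|w\|_q\le1$. The dummy has margin $1/2$. A non-dummy example has margin $\frac12J^{-1/q}\bar Y$, where $\bar Y$ is the average of the $D$ variables
$$\mathrm{sign}(\theta_{b,j})\,\mathrm{clip}(\beta\tanh\theta_{b,j}+Z_j,\ 1).$$
Over the joint draw of $\theta$ and $Z$, these are i.i.d. and lie in $[-1,1]$.

The odd function $u\mapsto\mathbb E\,\mathrm{clip}(u+Z_j,1)$ has derivative $\Pr[|u+Z_j|<1]\ge0.47$ on $[-1,1]$. Also $\mathbb E|\tanh\theta_{b,j}|\ge\tanh(1)\Pr[|\theta_{b,j}|\ge1]\ge0.24$. Thus $\mathbb E\bar Y\ge\beta/10$.

The margin is below $\gamma$ only if $\bar Y<\beta/20$. Let $e(\theta)$ be the probability under $P_\theta$ of a margin below $\gamma$. By Hoeffding's inequality and (2),
$$\mathbb E\,e(\theta)\le e^{-\beta^2D/800}\le\alpha\varepsilon/(100d).$$

The learner's guarantee applies to $P_\theta$ conditioned on margin at least $\gamma$. Samples from the conditioned and unconditioned laws can be coupled to agree except with probability $n\,\mathbb Ee(\theta)\le0.01$. By Markov's inequality, $\Pr[e(\theta)>\alpha]\le0.01$. So when the learner runs on $P_\theta$, its robust error under $P_\theta$ is at most $2\alpha$ with probability at least $0.88$.

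**Choosing a block.** Say that $f$ *solves* a block if its robust error conditional on that block is below $1/4$. For a proper learner, with output vector $\widehat w$ scaled to $\|\widehat w\|_q=1$, we also require $\|\widehat w_b\|_q^q\le20/J$. A constant classifier solves no block.

When the total error is at most $2\alpha$, the conditional errors average at most $0.02$. The first requirement then fails on at most $8\%$ of the blocks, and the second on at most $5\%$. Hence some block $b$ is solved with probability at least $0.88\cdot0.87>3/4$. Fix this block.

Let $G_f\subseteq\mathbb R^D$ be the set of values of $\theta_b$ for which $f$ solves block $b$. It depends only on $f$, and
$$\Pr[\theta_b\in G_f]\ge3/4.\tag{3}$$

### A.3 From a robust classifier to a Lipschitz function

Let $r'=r$ for a general learner, and $r'=r(J/20)^{1/q}$ for a proper one. Set
$$h=\sqrt D\,(r'/\beta)^{\max\{2,p\}/2}.$$

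**Lemma 7.** For every output $f$ there is an odd function $g_f:\mathbb R^D\to[-h,h]$ that is 1-Lipschitz in $\ell_2$ and equals $h$ on $G_f$.

*Proof.* If $G_f$ is empty, take $g_f=0$. Otherwise let $\vartheta,\vartheta'\in G_f$.

In a solved block, each label has conditional robust error below $1/2$. So with probability more than $1/2$ over $Z$, the classifier is $+1$ on the $r$-ball around $X(\vartheta,Z)$. Likewise, with probability more than $1/2$, it is $-1$ on the $r$-ball around $-X(\vartheta',-Z)=X(-\vartheta',Z)$.

Some $Z$ has both properties, and for this $Z$,
$$\|X(\vartheta,Z)-X(-\vartheta',Z)\|_p\ge2r'.$$
For a general learner this holds because the two balls are disjoint. For a proper learner it follows from $\langle\widehat w_b,\,X(\vartheta,Z)-X(-\vartheta',Z)\rangle\ge2r$ and Hölder's inequality.

Let $v=\tanh\vartheta-\tanh(-\vartheta')$. Since clipping is 1-Lipschitz, $D^{-1/p}\|v\|_p\ge2r'/\beta$. For $p\le2$ we have $D^{-1/p}\|v\|_p\le D^{-1/2}\|v\|_2$. For $p>2$ we have $\|v\|_p^p\le2^{p-2}\|v\|_2^2$, because $\|v\|_\infty\le2$. In both cases
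$$\|\vartheta+\vartheta'\|_2\ge\|v\|_2\ge2h.$$
Thus $G_f$ and $-G_f$ are at Euclidean distance at least $2h$, and we may take
$$g_f(\vartheta)=\mathrm{clip}\Big(\tfrac12\big[\mathrm{dist}(\vartheta,-G_f)-\mathrm{dist}(\vartheta,G_f)\big],\ h\Big).\qquad\blacksquare$$

For each fixed $f$, the function $g_f$ has Gaussian mean zero because it is odd. For the learner's output, (3) gives
$$\mathbb E\,g_f(\theta_b)\ge h/2.\tag{4}$$

### A.4 What privacy allows

**Pure DP.** Let $f_0$ be the output on $n$ dummy examples. It is independent of $\theta$, so Gaussian concentration for $g_{f_0}$ gives $\Pr[\theta_b\in G_{f_0}]\le e^{-h^2/2}$.

The real sample has more than $4an$ non-dummy examples with probability at most $1/4$. Group privacy and (3) then give $1/2\le e^{4an\varepsilon-h^2/2}$, that is,
$$n\ge\frac{h^2/2-\log2}{400\,\alpha\varepsilon}.\tag{5}$$

**Approximate DP.** We use the Gaussian covariance identity (see Bobkov et al., 2001). For Lipschitz functions $g,\rho$ and independent standard Gaussian vectors $\vartheta,\vartheta'$, it states that
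$$\mathrm{Cov}(g(\vartheta),\rho(\vartheta))=\mathbb E\langle A_g(\vartheta),\nabla\rho(\vartheta)\rangle,\qquad A_g(\vartheta)=\int_0^1\mathbb E_{\vartheta'}\nabla g\big(t\vartheta+\sqrt{1-t^2}\,\vartheta'\big)\,dt.$$
If $g$ is 1-Lipschitz, then $\|A_g\|_2\le1$.

Represent each non-dummy example by its block $b'$, its label and the unclipped vector $\beta\tanh\theta_{b'}+Z$. The learner's input is a fixed function of this latent sample. The likelihood $\rho$ of the latent sample is Lipschitz in $\theta_b$, and
$$\nabla_{\theta_b}\log\rho=\sum_{i=1}^ns_i,\qquad s_i=\beta\,\mathbf 1\{\text{example }i\text{ lies in block }b\}\ \tanh'(\theta_b)\odot Z_i,$$
where $\odot$ is the coordinatewise product.

Apply the identity to $g_f$ and $\rho$, holding fixed $f$, the latent sample and the other blocks of $\theta$. Then integrate over these. The law of $f$ given the sample does not involve $\theta$, and Fubini's theorem applies because $g_f$ and $A_{g_f}$ are bounded. Since $g_f$ has Gaussian mean zero, we obtain
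$$\mathbb E\,g_f(\theta_b)=\sum_i\mathbb EY_i,\qquad Y_i=\langle A_{g_f}(\theta_b),s_i\rangle.$$

Define $Y_i'$ in the same way, but from the output obtained when example $i$ is replaced by the dummy. Given $\theta$, that output is independent of $s_i$. Hence $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le\beta a/J$.

Given $\theta$ and the latent sample, both $Y_i$ and $Y_i'$ are bounded in absolute value by $\|s_i\|_2$. Applying DP to their positive and negative parts and then averaging gives
$$\mathbb EY_i\le\mathbb EY_i'+(e^\varepsilon-1)\mathbb E|Y_i'|+2\delta\,\mathbb E\|s_i\|_2\le\frac{2\beta a}J\big(\varepsilon+\delta\sqrt D\big)\le\frac{4\beta a\varepsilon}J.$$
Together with (4), this yields
$$n\ge\frac{hJ}{800\,\beta\,\alpha\varepsilon}.\tag{6}$$

### A.5 Proof of Theorems 1, 2 and 3

**Lower bounds.** For $p\in\{1,\infty\}$, inequality (1) suffices. For other $p$ we use two choices of $J$:

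- $J=1$, for which $\beta=40\gamma$.
- $J=\lfloor(40\gamma)^{-q}\rfloor$ when $p\le2$, for which $\beta\in[1/2,1]$.

Both satisfy $J/\beta^2\le4k$. If (2) fails for either choice, then $d\le J(D+1)=O\big(k\log\frac d{\alpha\varepsilon}\big)$. In that case (1) already gives $n=\widetilde\Omega(d/(\alpha\varepsilon))$. This covers Theorem 3 too, because its hypothesis implies $d\ge\gamma^{-q}$ and hence $r\sqrt d\,\gamma^{-1-q/2}\le d$.

Now suppose that (2) holds. The first choice gives $h\ge c_p\sqrt m$ for general learners. Then (1) and (5) prove the lower bound of Theorem 1, and (6) gives $n\ge c_p\sqrt m/(\alpha\varepsilon\gamma)$.

For the second choice, (6) gives
$$n\ge c_p\,r'\sqrt{d}\,\gamma^{-q/2}/(\alpha\varepsilon).$$
With $r'=r$, this completes the lower bound of Theorem 2. With $r'=r(J/20)^{1/q}\ge c_pr/\gamma$, it is the lower bound of Theorem 3.

**Upper bounds.** The ball $B_q$ has a $(\gamma/20)$-net in $\ell_q$ of size at most $(60/\gamma)^d$. On any sample with margin $\gamma$, some element of the net has margin $0.95\gamma>r$, and so has no robust errors. Lemma 4 with the uniform prior gives $n_{\varepsilon,\delta}\le n_{\varepsilon,0}=\widetilde O(d/(\alpha\varepsilon))$. The remaining bounds follow from Lemma 4 and Propositions 5 and 6. $\blacksquare$

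## B Proofs of Section 4

### B.1 Proof of Lemma 4

Let $\widehat e(f)$ be the empirical robust error. Draw $f$ with density proportional to $\exp(-\varepsilon n\widehat e(f)/2)$ with respect to $\Pi$. This mechanism is $\varepsilon$-DP.

Let $E=\{\widehat e\le\alpha/200\}$. The data processing inequality gives $M\ge Q(E)\log(1/\Pi(E))-\log2$, so $\Pi(E)\ge e^{-2M}/4$. Therefore
$$\Pr[\widehat e(f)>\alpha/200+t]\le4e^{2M-\varepsilon nt/2},$$
and $\mathbb E\,\widehat e(f)\le\alpha/200+(4M+5)/(\varepsilon n)$. For $n\ge200(4M+5)/(\alpha\varepsilon)$ this is at most $\alpha/100$. Fact (F2) and Markov's inequality finish the proof. $\blacksquare$

### B.2 Proof of Proposition 5

**Step 1: the loss dominates the robust error.** Each $\psi_\ell$ is odd and nondecreasing, and $|\psi_\ell(u)|\le\min\{|u|,a_\ell\}$. Moreover $\sum_\ell\psi_\ell(u)=u$ for $|u|\le2$.

Let $x\in B_p$ and $\|x'-x\|_p\le r$, and put $\Delta_\ell=\psi_\ell(x')-\psi_\ell(x)$. Monotonicity gives $\sum_\ell|\Delta_\ell|=|x'-x|$, and clearly $\|\Delta_\ell\|_\infty\le2a_\ell$.

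For $\ell\ge1$, the function $\psi_\ell$ vanishes on $[-a_\ell/2,a_\ell/2]$. A vector of $\ell_p$ norm at most $2$ has at most $16t_\ell$ coordinates outside this interval. So $\Delta_\ell$ has at most $32t_\ell$ nonzero entries, which also holds for $\ell=0$ because $t_0=d$. Hölder's inequality gives $\|\Delta_\ell\|_1\le6rt_\ell^{1/q}$.

Thus $\Phi(x')-\Phi(x)\in U$. Whenever $\mathrm{loss}(v;x,y)<1$, the classifier $\mathrm{sign}\langle v,\Phi(\cdot)\rangle$ is therefore robustly correct at $(x,y)$.

**Step 2: block norms.** For $x\in B_p$,
$$\|b_\ell\psi_\ell(x)\|_2^2\le b_\ell^2a_\ell^{2-p}=(R_\ell t_\ell)^{1-2/q}\,t_\ell^{1-2/p}=F_\ell^2.$$
For an element of $U$ we similarly have $\|b_\ell\Delta_\ell\|_2^2\le b_\ell^2(2a_\ell)^{2-p}r^p\le F_\ell^2$.

Block $\ell$ of any subgradient of the loss therefore has norm at most $50F_\ell/\gamma$. The whole subgradient has norm at most $G:=50\sqrt{L+1}\,F/\gamma$.

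**Step 3: a target of small norm.** Let $\tau_\ell=\kappa a_\ell^{p-1}$ if $R_\ell t_\ell<d$, and $\tau_\ell=0$ otherwise. In particular $\tau_0=0$. Consider the closed convex set
$$\mathcal K=\{v:\ \|b_0v_0\|_q\le1,\ \ \|b_\ell v_\ell-b_0v_0\|_\infty\le\tau_\ell\text{ for all }\ell\}.$$
If $\ell\ge1$ and $\psi_\ell(x_j)\ne0$, then $a_\ell\le2|x_j|$. Hence for $v\in\mathcal K$ and $x\in B_p$,
$$\big|\langle v,\Phi(x)\rangle-\langle b_0v_0,x\rangle\big|\le\sum_j\sum_{\ell\ge1}\tau_\ell|\psi_\ell(x_j)|\le\kappa\sum_j(2|x_j|)^{p-1}|x_j|\le\frac\gamma{100}.\tag{7}$$

Let $w$ witness the margin. Obtain $w_\ell$ from $w$ by zeroing the entries of magnitude at most $\tau_\ell$, and put $v^*_\ell=w_\ell/b_\ell$. Then $v^*\in\mathcal K$ and $b_0v_0^*=w$.

The support of $w_\ell$ has size at most $R_\ell t_\ell$, since this number equals either $d$ or $\tau_\ell^{-q}$. Hölder's inequality gives $\|w_\ell\|_2\le b_\ell$. Since $|w_\ell|\le|w|$ coordinatewise, the first constraint in $U$ gives $h_U(v^*)\le r$. In summary, on every example,
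$$\|v^*\|_2^2\le L+1,\qquad y\langle v^*,\Phi(x)\rangle\ge0.99\gamma,\qquad h_U(v^*)\le0.9\gamma.\tag{8}$$

**Step 4: the target tolerates noise.** Choose $H=O(\sqrt{\log(d/\alpha)})$, $H\ge1$, with the following property. If $\Gamma$ is the maximum absolute value of at most $d(L+1)+1$ standard Gaussians, possibly dependent, then
$$\mathbb E(\Gamma-H)_+\le\alpha/1000\qquad\text{and}\qquad\Pr[\Gamma>H]\le\alpha/1000.$$
A union bound shows that such an $H$ exists.

Let $\xi$ have independent blocks $\xi_\ell\sim\mathcal N(0,s_\ell^2I_d)$, and fix an example $(x,y)$. By Step 2, $\langle\xi,\Phi(x)\rangle$ is Gaussian with standard deviation at most $\sum_\ell s_\ell F_\ell$. The last constraint in $U$ gives
$$h_U(\xi)\le6r\sum_\ell\|\xi_\ell\|_\infty b_\ell t_\ell^{1/q},\qquad\text{where}\quad b_\ell t_\ell^{1/q}=(R_\ell t_\ell)^{1/2}R_\ell^{-1/q}\le\sqrt d\,R_\ell^{-1/q}.$$
So, for a variable $\Gamma$ as above,
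$$|\langle\xi,\Phi(x)\rangle|+h_U(\xi)\le\nu\Gamma,\qquad\nu:=\sum_\ell s_\ell\big(F_\ell+6r\sqrt d\,R_\ell^{-1/q}\big).$$
By (8) and the subadditivity of $h_U$, the loss of $v^*+\xi$ is at most $(\nu\Gamma-0.05\gamma)_+/(0.04\gamma)$. If $\nu H\le0.04\gamma$, this is at most $(\Gamma-H)_+$. Therefore
$$\nu H\le0.04\gamma\quad\Longrightarrow\quad\mathbb E\,\mathrm{loss}(v^*+\xi;x,y)\le\alpha/1000.\tag{9}$$

**Proof of part 1.** Take $\Pi=\mathcal N(0,s^2I)$ and $Q=\mathcal N(v^*,s^2I)$, with
$$s=\frac{0.04\gamma}{H(L+1)(F+6r\sqrt d)}.$$
By (9), Step 1 and Markov's inequality, $Q$ has the accuracy required in Lemma 4. Its divergence from $\Pi$ is at most
$$\frac{L+1}{2s^2}=\widetilde O\left(\frac{F^2+r^2d}{\gamma^2}\right)=\widetilde O(k+m).$$

**Proof of part 2.** After block $\ell$ is divided by $F_\ell$, the vector $g^t$ has sensitivity at most $100\sqrt{L+1}/(\gamma n)$. By (F1), the procedure is $(\varepsilon,\delta)$-DP with
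$$\sigma=\frac{300\sqrt{T(L+1)\log(1/\delta)}}{\gamma n\varepsilon}.$$

Take $\eta=\alpha/(1000G^2)$ and $T=\lceil1000(L+1)/(\alpha\eta)\rceil$. Let $\mathcal L$ be the empirical loss. Define the moving target $c^t=v^*-\eta\sum_{i<t}\zeta^i$. The noise cancels in the difference:
$$v^{t+1}-c^{t+1}=v^t-c^t-\eta g^t.$$
Expand the squared norm, use $\langle g^t,v^t-c^t\rangle\ge\mathcal L(v^t)-\mathcal L(c^t)$, and sum over $t$. For every realization of the noise,
$$\frac1T\sum_{t\le T}\big(\mathcal L(v^t)-\mathcal L(c^t)\big)\le\frac{L+1}{2\eta T}+\frac{\eta G^2}2\le\frac\alpha{1000}.$$

The vector $c^t-v^*$ is Gaussian as in Step 4, with $s_\ell\le\eta\sqrt T\sigma F_\ell=\widetilde O(F_\ell/(\alpha\varepsilon\gamma n))$. Also
$$F_\ell R_\ell^{-1/q}=R_\ell^{1/2-2/q}\le\max\{1,\kappa^{2-q/2}\}.$$
So the condition in (9) holds for all $t$ at a sample size
$$n=\widetilde O\left(\frac{\gamma^{2-q}+r\sqrt d\,\max\{1,\gamma^{2-q/2}\}}{\alpha\varepsilon\gamma^2}\right)=\widetilde O\left(\frac{k+\widehat m}{\alpha\varepsilon}\right).$$
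Convexity then gives $\mathbb E\,\mathcal L(\bar v)\le\alpha/500$. By Step 1 and (F2), the expected robust error is at most $\alpha/10$. Markov's inequality completes the proof.

**Proof of part 3.** We use output perturbation (Chaudhuri et al., 2011). With $\lambda=\alpha/(1000(L+1))$, let
$$\widehat v=\arg\min_{v\in\mathcal K}\ \frac1n\sum_i\left(\frac{0.99\gamma-y_i\langle v,\Phi(x_i)\rangle}{0.04\gamma}\right)_++\lambda\|v\|_2^2.$$
The objective is $2\lambda$-strongly convex and each summand is $G$-Lipschitz, so $\widehat v$ has sensitivity at most $G/(\lambda n)$.

Let $\widehat w=b_0\widehat v_0$, where $b_0=d^{1/2-1/q}$. Output the halfspace with vector $\widehat w+\xi$, where $\xi\sim\mathcal N(0,b_0^2\sigma^2I_d)$. By (F1), this is private with $\sigma=\widetilde O(F/(\alpha\varepsilon\gamma n))$.

By (8), the objective at $v^*$ is at most $\alpha/1000$. So $y_i\langle\widehat v,\Phi(x_i)\rangle>0.95\gamma$ for all but an $\alpha/1000$ fraction of the sample. By (7), these examples have $y_i\langle\widehat w,x_i\rangle>0.94\gamma$. We also have $\|\widehat w\|_q\le1$.

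Since $\|x_i\|_2\le1$ and $r\ge d^{-1/q}$,
$$|\langle\xi,x_i\rangle|+r\|\xi\|_q\le\sigma\big(d^{1/2-1/q}+r\sqrt d\big)\Gamma\le2\sigma r\sqrt d\,\Gamma.$$
We can arrange $2\sigma r\sqrt d\,H\le0.04\gamma$ with
$$n=\widetilde O\left(\frac{Fr\sqrt d}{\alpha\varepsilon\gamma^2}\right)=\widetilde O\left(\frac{r\sqrt d}{\alpha\varepsilon\gamma^{1+q/2}}\right).$$
Each of these examples is then robustly classified unless $\Gamma>H$. The expected empirical robust error is at most $\alpha/500$, and we conclude as in part 2. $\blacksquare$

### B.3 Proof of Proposition 6

Call $\pi:\Omega\to[0,1]$ a *capped density* if $\int\pi=1$. Every $\pi_t$ is capped. We use repeatedly that $\frac1q\int_0^as^{-1/p}ds=a^{1/q}$.

**Step 1: representing the target.** Scale the witness $w$ so that $\|w\|_q=1$. Then
$$\pi^*(j,\sigma,s)=\mathbf 1\{\sigma w_j>0,\ s\le|w_j|^q\}$$
is a capped density. Without clipping, $\int\pi^*\phi_\omega(x)\,d\omega$ would equal $\langle w,x\rangle$.

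For $p=\infty$, clipping never acts on $B_p$. For finite $p$ it acts only where $s<(|x_j|/B)^p$, so it changes the integral by at most $\sum_j|x_j|(|x_j|/B)^{p-1}\le1/B$. Hence every example satisfies
$$\int\pi^*(\omega)\,y\phi_\omega(x)\,d\omega\ge0.99\gamma.\tag{10}$$

**Step 2: variance.** For $x\in B_p$ and $u\ge1$, the set $\{\omega:|\phi_\omega(x)|>u\}$ has measure at most $2\sum_j(|x_j|/u)^p\le2u^{-2}$. It is empty when $p=\infty$. So every capped density satisfies
$$\int\pi(\omega)\,\phi_\omega(x)^2d\omega\le1+\int_1^B2u\cdot2u^{-2}du=V.\tag{11}$$

**Step 3: the Lipschitz constant.** For $\omega=(j,\sigma,s)$, let $E_\omega\in\mathbb R^{2d}$ have entry $s^{-1/p}/q$ at position $(j,\sigma)$ and zeros elsewhere. Put $W=\frac1T\sum_tE_{\omega_t}$.

Coordinate $j$ contributes to $\bar\phi$ a difference of two nondecreasing functions, with Lipschitz constants at most $W_{j,+}$ and $W_{j,-}$. Therefore
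$$|\bar\phi(x')-\bar\phi(x)|\le\sum_j\max_\sigma W_{j,\sigma}\,|x_j'-x_j|\le\|W\|_q\|x'-x\|_p.$$

For $p=\infty$ we have $\|W\|_1=1$. For finite $p$, condition on the past and let $\mu_{j,\sigma}$ be the $\pi_t$-mass of $\{(j,\sigma)\}\times(0,1]$. Because $\pi_t\le1$, the integral of a decreasing function of $s$ is largest when this mass fills $(0,\mu_{j,\sigma}]$.

Entry $(j,\sigma)$ of the conditional mean of $E_{\omega_t}$ is thus at most $\mu_{j,\sigma}^{1/q}$. So the conditional mean has $\ell_q$ norm at most one. In the same way, using $q/p=q-1$ and $q<2$,
$$\mathbb E\big[\|E_{\omega_t}\|_q^q\mid\text{past}\big]\le\sum_{j,\sigma}\frac{\mu_{j,\sigma}^{2-q}}{2-q}\le\frac{(2d)^{q-1}}{2-q}.$$

Martingale differences $X_t$ satisfy $\mathbb E|\sum_tX_t|^q\le2\sum_t\mathbb E|X_t|^q$ for $1\le q\le2$ (von Bahr and Esseen, 1965). Let $\overline W$ be the average of the conditional means. Applying the inequality to each entry gives $\mathbb E\|W-\overline W\|_q^q\le C_p'(d/T)^{q-1}$.

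By Markov's inequality, $\|W\|_q\le1+C_p''(d/T)^{1/p}$ with probability at least $0.99$. Since $T\ge C_pd(r/\gamma)^p$, a large enough $C_p$ ensures that, on every input,
$$\Pr\big[r\|W\|_q\le0.91\gamma\big]\ge0.99.\tag{12}$$

**Step 4: the empirical margin.** Let $\mathsf H$ be the binary entropy. Pointwise, $\pi_t$ maximizes $(\lambda g_t-\tau_t)\pi+\mathsf H(\pi)$. So it maximizes $\lambda\int\pi g_t+\int\mathsf H(\pi)$ among capped densities. By Jensen's inequality, every capped density has
$$0\le\int\mathsf H(\pi)\le2d\,\mathsf H(1/(2d))\le\log(2ed).$$
Let $\bar u_t=\frac1n\sum_iu_{i,t}$. Comparing with $\pi^*$ and using (10), we get
$$\int\pi_tg_t\ge0.99\gamma\,\bar u_t-\log(2ed)/\lambda.$$

Consider the potential $\Psi_t=\frac1n\sum_i\log(1+e^{-z_{i,t}})$, which has $\Psi_0\le\alpha'$. The increment $\xi=z_{i,t}-z_{i,t-1}$ satisfies $|\xi|\le\eta(B+1)\le1$. By (11), its conditional second moment is at most $4V\eta^2=0.02\gamma\eta$. The $i$th summand of the potential changes by
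$$\log\big(1+u_{i,t}(e^{-\xi}-1)\big)\le u_{i,t}(-\xi+\xi^2).$$
It follows that
$$\mathbb E[\Psi_t-\Psi_{t-1}\mid\text{past}]\le-\eta\Big(0.03\gamma\bar u_t-\frac{\log(2ed)}\lambda\Big)+0.02\gamma\eta\,\bar u_t\le\frac{\eta\log(2ed)}\lambda.$$

If $y_i\bar\phi(x_i)\le0.94\gamma$, then $z_{i,T}\le\log(1/\alpha')-0.02\gamma\eta T\le-0.01\gamma\eta T$. The corresponding summand of $\Psi_T$ is at least $0.01\gamma\eta T\ge1$. Hence
$$\mathbb E\,\frac1n\#\{i:\ y_i\bar\phi(x_i)\le0.94\gamma\}\le\alpha'+\frac{100\log(2ed)}{\lambda\gamma}=2\alpha'.\tag{13}$$

**Step 5: pure DP.** Let $Q$ be the law of $(\omega_1,\dots,\omega_T)$, and let $\Pi$ be uniform on $\Omega^T$. The density of $Q$ is at most one, so $\mathrm{KL}(Q\|\Pi)\le T\log(2d)=\widetilde O(k+m)$.

On the event in (12), every point with $y\bar\phi(x)>0.94\gamma$ is robustly classified. By (13) and Markov's inequality, the empirical robust error is at most $\alpha/200$ with probability at least $0.95$. This verifies the hypothesis of Lemma 4.

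**Step 6: privacy of Procedure 2.** Fix two neighboring samples and a history $\omega_1,\dots,\omega_{t-1}$. Each weight $u_{i,t}$ depends only on example $i$ and the history. So the difference $\Delta$ of the two score functions satisfies $\|\Delta\|_\infty\le2B/n$. By (11), it also satisfies $\int\pi\Delta^2\le4V/n^2$ for every capped density $\pi$.

For $a\in[0,1]$, let $\pi^a$ be the sampling density for the score $g_t+a\Delta$. Its normalizing constant is smooth in $a$ by the implicit function theorem. Differentiating $\int\pi^a=1$ gives
$$\partial_a\log\pi^a=\lambda(1-\pi^a)(\Delta-\bar\Delta_a),$$
where $\bar\Delta_a$ is the mean of $\Delta$ under weights proportional to $\pi^a(1-\pi^a)$. Thus $|\partial_a\log\pi^a|\le4\lambda B/n$, and
$$\int\pi^a(\partial_a\log\pi^a)^2\le\lambda^2\int\pi^a(1-\pi^a)(\Delta-\bar\Delta_a)^2\le\lambda^2\int\pi^a\Delta^2\le\frac{4\lambda^2V}{n^2}.$$

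Let $\chi=2\log(1/\delta)/\varepsilon\ge1$, and suppose that $n\ge4\lambda B\chi$. Then the privacy loss $X_t=\log(\pi^0/\pi^1)(\omega_t)$ satisfies $|X_t|\le1/\chi$, and $\pi^0\le e\,\pi^a$ for all $a$. Jensen's inequality in $a$ gives, for $\omega_t\sim\pi^0$,
$$\mathbb EX_t^2\le\int_0^1\!\!\int\pi^0(\partial_a\log\pi^a)^2\,d\omega\,da\le\frac{4e\lambda^2V}{n^2}=:\varsigma^2.$$

We have $\mathbb Ee^{-X_t}=1$, and $e^x\le1+x+x^2$ for $|x|\le1$. These give $\mathbb EX_t\le\varsigma^2$, and then $\mathbb Ee^{\chi X_t}\le e^{2\chi^2\varsigma^2}$. The bounds hold for every history. If also $4T\chi\varsigma^2\le\varepsilon$, then
$$\Pr\Big[\sum_tX_t>\varepsilon\Big]\le e^{2T\chi^2\varsigma^2-\chi\varepsilon}\le e^{-\chi\varepsilon/2}=\delta.$$
This holds for every ordered pair of neighbors, so the procedure is $(\varepsilon,\delta)$-DP. Both conditions on $n$ are met at a sample size
$$n=\widetilde O\left(\frac1{\alpha\varepsilon\gamma^2}+\frac{\sqrt T}{\alpha\varepsilon\gamma}\right)=\widetilde O\left(\frac{k+\widehat m}{\alpha\varepsilon}\right).$$

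**Step 7: population error.** By (13) and (F2), the expected probability of the event $y\bar\phi(x)\le0.94\gamma$ is at most $2e\alpha'+\delta\le\alpha/50$. This probability therefore exceeds $\alpha$ with probability at most $0.02$. Together with (12), the robust error of the output is at most $\alpha$ with probability at least $0.97$. $\blacksquare$
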